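# One learning rate for every spectrum: Constant-factor lower bounds for full-batch least squares in a random basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam adapts one learning rate per parameter, whereas AdaSGD adapts a single global rate. Wang and Wiens observed that the extra rates bring little benefit on least squares problems with random eigenvectors. We show that, with exact gradients, this limitation is shared by all first-order optimizers, including randomized ones that know the spectrum and have unlimited memory. Fix any positive real spectrum and draw the eigenvectors uniformly. For worst-case targets and any relative loss below an absolute threshold, every optimizer needs a constant fraction of the steps taken by gradient descent with the best global learning-rate schedule. Suppose instead that the targets are Gaussian, with variance a polynomial $v$ of the eigenvalue. Then, with probability at least $1/2$, the loss after $k$ steps is at least a constant times the expected loss of the best schedule after $O(k+\deg v)$ steps, minus $v(0)$. The constants are absolute, though large. Nothing is assumed about the dimension, eigenvalue multiplicities or spectral gaps.

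## 1. Introduction

Choosing an optimizer involves deciding how much adaptivity to pay for. Adam (Kingma & Ba, 2015) rescales each coordinate separately, and other methods maintain entire preconditioning matrices. Wang & Wiens (2020) isolated the value of per-parameter rates by introducing AdaSGD, which adapts only a global rate. They fixed the spectrum of a least squares problem and drew its eigenvectors uniformly. On such problems they found AdaSGD comparable to Adam, whose advantage appeared when the Hessian was nearly diagonal.

This experiment leaves a basic question open. Is there some spectrum on which a better optimizer could learn enough about the hidden eigenvectors to outrun every global schedule? Worst-case lower bounds do not answer this, because they choose the spectrum. An answer must cover every given spectrum, including those with distinct eigenvalues, and step counts proportional to the dimension.

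In this paper, we answer the question up to absolute constants for exact gradients and a uniformly random eigenbasis. The contributions are as follows.

- For every positive real spectrum, we determine up to a constant factor the randomized first-order complexity of reaching a small relative loss on worst-case targets. A global schedule attains it.
- For Gaussian targets with a polynomial variance profile $v$, we compare losses directly. The comparison loses a constant factor in steps, a constant factor in loss, and the additive terms $\deg v$ and $v(0)$. It includes the synthetic data model of Wang and Wiens.
- For a fixed target, we prove the same comparison when the target avoids $O(k)$ specified eigenvectors. This condition can always be met when each eigenvalue has multiplicity at least three.

Section 2 gives the setup and reviews earlier work. Section 3 states the results. Sections 4 and 5 apply them, and the appendices contain the proofs.

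## 2. Preliminaries and Background

**Problem setup.** Write a least squares problem in terms of its singular vectors and subtract its minimum value. The loss becomes

$$L(\theta)=\frac12\sum_{i=1}^d\left(\sqrt{\lambda_i}\,z_i^\top\theta-y_i\right)^2=\frac12\theta^\top A\theta-b^\top\theta+\frac12Y,$$

where $A=\sum_i\lambda_iz_iz_i^\top$, $b=\sum_i\sqrt{\lambda_i}\,y_iz_i$ and $Y=\sum_iy_i^2$. The eigenvalues $\lambda_i>0$ are fixed. The eigenvectors $z_i$ are the rows of a Haar orthogonal matrix, independent of the target $y$. Additional zero eigenvalues cannot help an optimizer, since it could simulate them by padding the problem and rotating it again.

**Optimization Algorithms.** A *$k$-step optimizer* chooses $\theta_1,\dots,\theta_k$. Each $\theta_t$ is an arbitrary measurable function of $\nabla L(0),\nabla L(\theta_1),\dots,\nabla L(\theta_{t-1})$ and an independent random seed. The optimizer may depend on the spectrum and on the law of $y$. This covers full-batch Adam, AdaSGD, quasi-Newton methods and randomized preconditioners built from gradients. A nonzero initialization counts as one step.

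**Convergence Properties.** Conjugate gradients (Hestenes & Stiefel, 1952) is optimal among methods that stay in the span of their gradients. Pedregosa & Scieur (2020) study that class on random problems, and Velikanov & Yarotsky (2022) obtain its rates for power laws. Adam leaves the span. Resisting oracles extend Krylov lower bounds to deterministic algorithms by choosing the basis adversarially (Nemirovsky & Yudin, 1983; Nemirovsky, 1992). They do not apply to a basis drawn in advance.

**Closing the gap.** Simchowitz (2018) and Braverman et al. (2020) prove randomized lower bounds for particular random matrix ensembles. Chewi et al. (2023) reduce adaptive algorithms to block Krylov methods, in dimension larger than the square of the number of queries. This approach leads to the sharp worst-case dependence on condition number and accuracy (Dereziński et al., 2026; see also Shamir, 2026). It also gives bounds for eigenvalues in a prescribed set (Chen et al., 2026). These are the closest results to ours. Their hard instances choose the dimension and the multiplicities. **We fix the entire spectrum, which may be simple, and lose only constant factors.**

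**Basis Dependence and Transitional Methods.** Das et al. (2024) analyze Adam's preconditioning effect on quadratics, and Xie et al. (2024) study its sensitivity to rotations. Swats (Keskar & Socher, 2017) and AdaBound (Luo et al., 2019) move from Adam to SGD during training. **Our bounds cover every such transition rule when gradients are exact.**

## 3. Proposed approach – A global schedule as the benchmark

**Update rules:** The benchmark is gradient descent, $\theta_{t+1}=\theta_t-\eta_t\nabla L(\theta_t)$, started at zero with scalar rates $\eta_t>0$. After $n$ steps, its $i$th residual has been multiplied by $\prod_t(1-\eta_t\lambda_i)$. For weights $w_i\ge0$, define

$$E_n(w)=\min_{\deg p\le n,\ p(0)=1}\ \frac12\sum_iw_i\,p(\lambda_i)^2 .$$

A minimizer can be chosen with positive real roots. If $E_n(w)>0$, it is an orthogonal polynomial for $\sum_iw_i\lambda_i\delta_{\lambda_i}$, and otherwise its roots can be taken to be eigenvalues. Thus, when $w_i=\mathbb Ey_i^2$, the number $E_n(w)$ is the expected loss of the best global schedule of at most $n$ steps. Conjugate gradients uses a global rate and a global momentum, and does at least as well without knowing the spectrum.

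**Theorem 3.1 (No optimizer outruns a global schedule by more than constants).** *There is an absolute integer constant $C$ such that the following holds for all $\lambda_1,\dots,\lambda_d>0$, $k\ge1$ and $\varepsilon>0$.*

*(a) Let $v$ be a polynomial that is nonnegative on $[0,\lambda_{\max}]$. Let the $y_i\sim\mathcal N(0,w_i)$ be independent, with $w_i=v(\lambda_i)$. Every $k$-step optimizer satisfies*

$$\Pr[L(\theta_k)\le\varepsilon]\le C\sqrt{\frac{\varepsilon+v(0)}{E_{C(k+\deg v)}(w)}} .$$

*(b) There is a set $B$ of at most $Ck$ indices, depending only on the spectrum and $k$, in which each eigenvalue occurs at most twice, with the following property. Given $c\in\mathbb R^d$, let $w_i=c_i^2$, and set $y_i=c_i$ for $i\notin B$ and $y_i=0$ for $i\in B$. Every $k$-step optimizer satisfies*

$$\Pr[L(\theta_k)\le\varepsilon]\le C\sqrt{\varepsilon/E_{Ck}(w)} .$$

The bounds are vacuous when the denominator is zero. In part (b), the benchmark fits all of $c$, including the components that were removed from the optimizer's target.

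Now let

$$\chi_n=\min_{\deg p\le n,\ p(0)=1}\ \max_i\,p(\lambda_i)^2,\qquad n(\varepsilon)=\min\{n:\chi_n\le\varepsilon\}.$$

**Corollary 3.1.1 (The randomized complexity of every real spectrum).** *Let $0<\varepsilon\le(2C)^{-4}$. A global schedule of $n(\varepsilon)$ steps, depending only on the spectrum and $\varepsilon$, achieves $L\le\varepsilon L(0)$ for every target and basis. Conversely, suppose that for each fixed target some $k$-step optimizer achieves this with probability at least $1/2$ in a Haar basis. Then $k\ge n(\varepsilon)/(2C)$.*

**Idea of the proof.** The approach is analogous to the polynomial method in query complexity (Beals et al., 2001). If an eigenvalue $x$ occurs twice, replacing both copies by zero changes the statistics of a $k$-step optimizer in a way that is polynomial in $x$, of degree $O(k)$. These polynomials yield a schedule that competes with the optimizer.

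A simple eigenvalue supplies only the square root of a polynomial. The resulting factor $1/2$ gives a differential equation for moving that eigenvalue. We use this equation, together with a maximum principle over all configurations of $O(k)$ eigenvalues, to control the polynomial even when no eigenvalue repeats.

## 4. Lessons from convex quadratic loss

### 4.1 When Adam has an edge over SGD

**Advantage:** Per-parameter rates can help greatly when the Hessian is diagonal.

**Justification:** The rates $1/\lambda_i$ solve such a problem in one step. Take as eigenvalues the $d$ extrema of a degree-$(d-1)$ Chebyshev polynomial on $[1,\mathcal K]$. Then $\chi_{d-1}\to1$ as $\mathcal K\to\infty$, so $n(\varepsilon)=d$ for large $\mathcal K$.

**Lesson:** In a random basis, the same spectrum requires $\Omega(d)$ steps from every optimizer on worst-case targets, for $\varepsilon$ as in Corollary 3.1.1. Knowing the eigenvalues cannot replace knowing the basis.

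### 4.2 When SGD has an edge over Adam

**Advantage:** Gradient descent from zero stays in the row space of the data, so its interpolating limit has minimum norm. Adam need not do so.

**Justification:** Every gradient lies in the row space, and a scalar rate preserves this property.

**Lesson:** Under the assumptions of Corollary 3.1.1, keeping this implicit regularization costs at most a constant factor in steps.

## 5. Closing the gap on standard problem families

We give three applications, all with exact gradients and a Haar basis.

**The synthetic model of Wang and Wiens.** Their labels are independent Gaussians of a common variance $\sigma^2$, and their eigenvalues are logarithmically spaced. Theorem 3.1(a) applies with $v=\sigma^2$. With probability at least $1/2$, every $k$-step optimizer has loss at least $E_{Ck}(w)/(4C^2)-\sigma^2$.

**Scaling exponents.** For noiseless labels generated by a standard Gaussian parameter vector, $v(\lambda)=\lambda$, so the additive term vanishes. Suppose $E_n(w)\ge cn^{-\alpha}$ for $n\le n_0$. Then every optimizer has loss at least a constant times $k^{-\alpha}$ with probability at least $1/2$, as long as $C(k+1)\le n_0$. No optimizer improves the scaling exponent of the best schedule.

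**Several outputs.** With at least three outputs, every Hessian eigenvalue has multiplicity at least three. Suppose the whole parameter space is rotated. Within each eigenspace, we can choose the eigenvectors so that a given target has no component on $B$. This changes neither the Haar law nor $E_n$. Theorem 3.1(b) then holds for every fixed target.

## 6. Conclusion

We showed that a global learning-rate schedule is optimal up to constants for full-batch least squares in a random basis. The result holds for every positive real spectrum, with worst-case targets at small relative loss or with the targets in Theorem 3.1.

The study has limitations. The constant $C$ is very large. The benchmark assumes exact arithmetic, and we do not claim that AdaSGD's own rule attains it. Minibatch gradients and nonquadratic losses are not covered. Finally, for a simple spectrum we do not treat a fixed target with nonzero components on $B$.

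## Appendix A. A polynomial attached to each test function

We treat both parts of Theorem 3.1 together. In part (b), put $v=0$ and $\deg v=0$. Set $r=2k+1+\deg v$.

Partition the indices into a movable set $B$, chosen in Appendix C, and its complement $J$. In both parts, $y_i\sim\mathcal N(0,v(\lambda_i))$ for $i\in B$, and $\mathbb Ey_j^2=w_j$ for $j\in J$.

For $a\in[0,\lambda_{\max}]^B$, let $\mathbb E_a$ refer to the problem in which each $i\in B$ has eigenvalue $a_i$ and target $y_i\sim\mathcal N(0,v(a_i))$. The true problem is $a^\circ=(\lambda_i)_{i\in B}$. Let $\widetilde{\mathbb E}$ refer to the true problem with $Y$ replaced by $Y+v(0)\chi^2_2$, for an independent chi-squared variable with two degrees of freedom.

The *data* are $A,b,Y$ and $(z_j,y_j)_{j\in J}$. Let $\mathcal T_0$ be the span of the polynomials in $(AV,b,Y)$, as $V$ ranges over $d\times k$ matrices. Let $\mathcal T$ be the span of products of elements of $\mathcal T_0$ with polynomials in $(z_j,y_j)_{j\in J}$.

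**Lemma A.1.** *There is a linear map $f\mapsto P^f_a(x)$ from $\mathcal T$ to real polynomials in $(a,x)$, of degree at most $r$ in $x$, with three properties. Primes on $P$ denote derivatives in $x$.*

1. *$P_a^f(0)=\mathbb E_af$. If $a_i=a_{i'}$ with $i\ne i'$, then $P_a^f(a_i)=\mathbb E_{\hat a}f$, where $\hat a$ has these two entries replaced by zero.*
2. *For $i\in B$, $\ \dfrac{\partial}{\partial a_i}\big[P_a^f(a_i)\big]=\dfrac12(P_a^f)'(a_i)$.*
3. *For $f_0\in\mathcal T_0$ and $f\in\mathcal T_0^d$, there is a polynomial $h$ of degree at most $r$ with $h(0)=\widetilde{\mathbb E}f_0$ and*
$$P_{a^\circ}^{\,y_j^2f_0-\sqrt{\lambda_j}\,y_jz_j^\top f}(\lambda_j)=w_jh(\lambda_j)\qquad(j\in J).$$

*Proof.* We first replace Haar measure by a Gaussian weight, as is standard for orbit integrals. Consider the general linear form in the data,

$$\ell=\tfrac12\operatorname{tr}(NA)+\xi^\top b+\tfrac12\tau Y+\sum_{j\in J}(\zeta_j^\top z_j+\gamma_jy_j),$$

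with $N$ symmetric. For a polynomial $f$, let $f(\partial)$ be the constant-coefficient differential operator in the parameters of $\ell$, evaluated at zero, for which $f(\partial)e^\ell=f$.

Fix $\Gamma\succ0$ and integrate each $z_i$ separately against $(2\pi)^{-d/2}e^{-z_i^\top\Gamma z_i/2}dz_i$. Also average over $y$. For small parameters, the integral of $e^\ell$ factors over the indices. An index $j\in J$ contributes a factor $G_j$ that does not depend on $a$. An index $i\in B$ contributes $Q(a_i)^{-1/2}$, where

$$q(x)=\det(\Gamma-xN),\qquad Q(x)=q(x)-v(x)\left[\tau q(x)+x\,\xi^\top\operatorname{adj}(\Gamma-xN)\,\xi\right].$$

Define

$$\mathcal S_a=Q(0)^{-1}\prod_{i\in B}Q(a_i)^{-1/2}\prod_{j\in J}G_j .$$

Each Taylor coefficient of $Q(x)\mathcal S_a$ in the parameters is $\det(\Gamma)^{-d/2}$ times a polynomial in $\Gamma^{-1}$, $a$ and $x$.

To return to Haar measure, write the matrix with rows $z_i^\top$ as $U\Sigma^{1/2}$. Under Lebesgue measure, $U$ is Haar and independent of $\Sigma$. The Gaussian integral of a polynomial is therefore the Laplace transform, in $\Gamma$, of its Haar average $\Phi(\Sigma)$. The transform is taken against a fixed measure with full support on the positive definite cone.

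The function $\Phi$ is continuous and of polynomial growth, so its transform determines it. Hence the map sending such a transform to $\Phi(I)$ is well defined and linear. Extend it to a linear functional $\mathcal H$ on all functions of $\Gamma$, and set

$$P_a^f(x)=\mathcal H\big(f(\partial)[Q(x)\mathcal S_a]\big).$$

This is a polynomial in $(a,x)$.

Every $f\in\mathcal T$ is a combination of powers of forms $\ell$ with $\operatorname{rank}N\le2k$. For such a power, $f(\partial)$ differentiates along the line through $\ell$. On this line, $q$ and the entries of the adjugate have degree at most $2k$ in $x$. Thus $\deg_xP_a^f\le r$.

If $x=0$, the product $Q(x)\mathcal S_a$ is the generating function of problem $a$. If $x=a_i=a_{i'}$, it is that of problem $\hat a$. This proves property 1. Property 2 follows from $(Q^{1/2})'=\frac12Q'Q^{-1/2}$.

For property 3, set all $\zeta_j$ and $\gamma_j$ to zero. Inserting $y_j^2$ into the integral multiplies it by $w_jq(\lambda_j)/Q(\lambda_j)$. Inserting $y_jz_j$ multiplies it by $w_j\sqrt{\lambda_j}\operatorname{adj}(\Gamma-\lambda_jN)\xi/Q(\lambda_j)$. These Gaussian moment formulas hold in part (b) as well, where $Q=q$. We may therefore take

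$$h(x)=\mathcal H\Big(f_0(\partial)[q(x)\mathcal S_{a^\circ}]-x\,f(\partial)^\top[\operatorname{adj}(\Gamma-xN)\xi\,\mathcal S_{a^\circ}]\Big).$$

Its degree is at most $2k+1$. Finally, $q(0)/Q(0)=(1-\tau v(0))^{-1}=\mathbb Ee^{\tau v(0)\chi_2^2/2}$, which gives $h(0)=\widetilde{\mathbb E}f_0$. ∎

## Appendix B. Estimates at interpolation nodes

Let $T$ be a set of $K+1\ge2$ real nodes. For $t\in T$, with sums and products over $u\in T\setminus\{t\}$, define

$$\omega_t(z)=\prod_u(z-u),\qquad \pi_t=\frac1{|\omega_t(t)|},\qquad \delta_t=\min_u|t-u|,$$

$$f_t=\sum_u\frac1{t-u},\qquad \kappa_t=\sum_u\frac1{(t-u)^2},\qquad \rho_t=(f_t^2+\kappa_t)^{-1/2}.$$

Thus $f_t$ and $-\kappa_t$ are the slope and curvature of $\log|\omega_t|$ at $t$, and $\rho_t\le\delta_t$. Put

$$G(t,u)=\left(\frac{\rho_t}{|t-u|}\right)^3,\qquad \mu_t=\pi_t+\sum_{u\ne t}G(t,u)\pi_u .$$

We write $D(t,R)$ for the closed complex disc.

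**Lemma B.1.** *For every $t\in T$, $\ \sum_{u\ne t}G(t,u)\mu_u\le97\mu_t$.*

*Proof.* We first bound $C_*=\max_u\sum_{t\ne u}\rho_t^2/(t-u)^2$. The computation is in the spirit of Montgomery & Vaughan (1974). Let $V$ have entries $V_{tu}=\rho_t/(t-u)$ for $u\ne t$, and $V_{tt}=-\rho_tf_t$. Its rows are unit vectors. Partial fractions give

$$\sum_{u\ne t,s}\frac1{(t-u)(s-u)}=\frac{f_s-f_t}{t-s}+\frac2{(t-s)^2},$$

so $(VV^\top)_{ts}=2\rho_t\rho_s/(t-s)^2$ for $s\ne t$. By Cauchy–Schwarz, each row sum of $VV^\top$ is at most $1+2\sqrt{C_*}$. Therefore $C_*\le\|V\|^2\le1+2\sqrt{C_*}$, and $C_*<6$.

It follows that $G$ has row sums at most $1$ and column sums at most $6$. For distinct $t,u,s$, either $|t-u|\ge|t-s|/2$ or $|u-s|\ge|t-s|/2$. Hence

$$G(t,u)G(u,s)\le8G(t,s)\,[G(u,s)+G(u,t)].$$

Summing over $u$ gives at most $96G(t,s)$. Also $\sum_uG(t,u)G(u,t)\le1$. Substituting the definition of $\mu_u$ completes the proof. ∎

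**Lemma B.2.** *Let $P$ be a polynomial and $M$ an integer with $M\deg P\le K$. Fix $t\in T$ and $R>0$. Suppose that*

$$\pi_u|P(u)|^M\le\mu_u$$

*for all $u\ne t$, and also for $u=t$ unless $\delta_t\le R$. Then the following hold, with constants independent of $M$.*

*(a) If $R=\Lambda\rho_t$, $\Lambda\ge1$ and $M>9\Lambda^2+3$, then $|P|^M\le C(\Lambda)\mu_t/\pi_t$ on $D(t,R)$.*

*(b) If $3R<\delta_t$, $R^4\le\rho_t^3\delta_t$ and $M\ge4$, then $|P^M/\omega_t|\le C_0\mu_t$ on $D(t,R)$, for an absolute constant $C_0$.*

*Proof.* Let $n$ be the number of other nodes within $3R$ of $t$. In (a), $n\le9\Lambda^2$, because $\kappa_t\rho_t^2\le1$. In (b), $n=0$. In both cases, $M>n+3$.

Put $m_u=P(u)^M/\omega_u(u)$ and $\zeta=z-t$. Apply Lagrange interpolation to $P^M$ and expand $1/(z-u)$ about $t$. This gives

$$\frac{P(z)^M}{\omega_t(z)}=p(\zeta)-\zeta^4\sum_{u\ne t}\frac{m_u}{(t-u)^3(z-u)},$$

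where $\deg p\le3$ and $p(0)=m_t$.

Choose $R'\in(R,2R)$ at distance at least $R/(4n+12)$ from $|u-t|$ for each of the $n$ nearby nodes, and from the modulus of each root of $p$. On the circle $|\zeta|=R'$, we have $|z-u|\ge c_n\delta_t$ for all $u\ne t$. By Lemma B.1, the remainder term is at most

$$\mathcal E=C_n\mu_t\frac{R^4}{\rho_t^3\delta_t}.$$

The choice of $R'$ also gives $\max|p|\le C_n\min|p|$ on this circle.

Suppose $\min|p|>\max(\mathcal E,\mu_t)$ on the circle. By Rouché's theorem, $P^M$ has as many zeros inside as $\omega_tp$, hence at most $n+3$. Every zero of $P^M$ has multiplicity at least $M$, so there are none. Thus $\delta_t>R$, and $p$ has no zero inside. The minimum modulus principle gives $|m_t|=|p(0)|>\mu_t$, contradicting the hypothesis.

Consequently, on the circle,

$$|P^M|\le C_n'\,\mu_t\left(1+\frac{R^4}{\rho_t^3\delta_t}\right)|\omega_t| .$$

The maximum modulus principle proves (b). For (a), use $|1+w|\le e^{\operatorname{Re}w+|w|^2/2}$ to obtain $|\omega_t|\le e^{2\Lambda+2\Lambda^2}/\pi_t$ on the circle, and apply the maximum modulus principle to $P^M$. ∎

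## Appendix C. Moving eigenvalues

**Lemma C.1.** *For every sufficiently large absolute integer $M$, the following holds. Let $K\ge Mr$, and let $P_a(x)$ be a real polynomial in $a\in[0,\lambda_{\max}]^K$ and $x$, of degree at most $r$ in $x$. Assume that*

$$\frac{\partial}{\partial a_i}[P_a(a_i)]=\frac12P_a'(a_i).\tag{1}$$

*Assume also that $|P_a(0)|\le1$, and that $|P_a(a_i)|\le1$ whenever $a_i=a_{i'}$ with $i\ne i'$. If $T=\{0,a_1,\dots,a_K\}$ has $K+1$ distinct elements, then*

$$|P_a(t)|\le2(\mu_t/\pi_t)^{1/M}\qquad(t\in T).$$

*Proof.* Let $\Psi$ be the supremum of $(\pi_t/\mu_t)^{1/M}|P_a(t)|$ over all such configurations and nodes. It is finite, because $\pi_t\le\mu_t$ and $P$ is bounded on compact sets. Assume $\Psi>0$ and divide $P$ by $\Psi$. Then

$$\pi_t|P_a(t)|^M\le\mu_t\tag{2}$$

in every configuration, and the two assumed bounds hold with $\beta=1/\Psi$ in place of $1$. We must show that $\beta\ge1/2$.

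Choose $a$ and $t$ with $\pi_t|P_a(t)|^M\ge\mu_t/2$. Put $W=(\mu_t/\pi_t)^{1/M}\ge1$, so that $|P_a(t)|\ge2W/3$. If $t=0$, we are done.

Otherwise, we move this node to a position $s$ and keep the others fixed. Write $P_s$ for the resulting polynomial, and put hats on the resulting node quantities. The polynomial $\omega_t$ is unchanged by the move. Abbreviate $\rho=\rho_t$ and $\delta=\delta_t$. Let $\Lambda\ge1000$ be a large absolute constant, fixed in Case 1, and put $\Lambda_0=\Lambda^{12}$.

**Case 1: $\delta>\Lambda_0\rho$.** We show that this case is impossible. Let $\phi=\log|\omega_t|$. Move the node a distance $\Lambda\rho$, to $s_1$, in a direction in which the directional derivative of $\phi$ is nonpositive. The node stays in $(0,\lambda_{\max}]$: it passes no other node, and the rightmost node moves left.

Along the move, distances to other nodes change by at most a factor of two. Thus $\kappa_t/4\le-\phi''\le4\kappa_t$, and $\phi$ decreases, with

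$$\phi(t)-\phi(s_1)\ge\Lambda\rho|f_t|+\Lambda^2\rho^2\kappa_t/8\ge\Lambda .$$

Also $|f_t|\le|\hat f_s|\le(1+4\Lambda)/\rho$. It follows that $\rho/(7\Lambda)\le\hat\rho_s\le2\rho$ and $\hat\delta_s\ge\delta/2$. The radius $R=\Lambda^2\rho$ therefore satisfies the conditions of Lemma B.2(b) throughout the move.

Applying that lemma to the constant polynomial $1$ in the original configuration gives $\hat\pi_s=1/|\omega_t(s)|\le C_0\mu_t$. The other terms of $\hat\mu_s$ sum to at most $128\mu_t$. Now apply the lemma to $P_s$, using (2). The function $H_s=P_s^M/\omega_t$ satisfies

$$|H_s|\le C_3\mu_t\quad\text{on }D(s,R),\qquad C_3=C_0(C_0+128).$$

In particular, Cauchy's estimate gives $|H_s'(s)|\le C_3\mu_t/R$. Equation (1) implies

$$\frac{d}{ds}\left[e^{\phi(s)/2}H_s(s)\right]=\frac12e^{\phi(s)/2}H_s'(s).$$

Integrating from $t$ to $s_1$, we obtain

$$\frac{\mu_t}2\le|H_t(t)|\le C_3\mu_t\left(e^{-\Lambda/2}+\frac1{2\Lambda}\right).$$

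This is false once $\Lambda$ is a large enough absolute constant.

**Case 2: $\delta\le\Lambda_0\rho$.** Move the node all the way to its nearest neighbor $t_*$. Before it arrives, put $\vartheta=2\delta/|s-t_*|\ge2$. For each other node $u$,

$$\vartheta^{-1}|t-u|\le|s-u|\le2|t-u| .$$

Hence $\pi_u/2\le\hat\pi_u\le\vartheta\pi_u$.

The number $1/\rho_u$ is the Euclidean norm of the vector consisting of $f_u$ and the numbers $1/(u-u')$. The move changes two entries, each by at most $3/|u-s|\le3/\hat\rho_u$. Thus $\hat\rho_u\le6\rho_u$.

Below, $C',C'',C'''$ depend only on $\Lambda_0$. We claim that $\hat\pi_s\le\vartheta^{C'}\pi_t$. In the product $\hat\pi_s/\pi_t=\prod_u|t-u|/|s-u|$, at most $4\Lambda_0^2$ nodes lie within $2\delta$ of $t$. Each contributes at most $\vartheta$. For the remaining nodes, put $\alpha_u=(s-t)/(t-u)$. Then

$$|\alpha_u|\le\tfrac12,\qquad\Big|\sum\alpha_u\Big|\le\Lambda_0+4\Lambda_0^2,\qquad\sum\alpha_u^2\le\Lambda_0^2 .$$

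Their product is bounded because $-\log(1+\alpha)\le-\alpha+\alpha^2$ for $|\alpha|\le1/2$. The claim follows, since $\vartheta\ge2$ absorbs constants.

Combining these comparisons with (2), for every $u\ne t$ we have

$$\pi_u|P_s(u)|^M\le2\hat\mu_u\le\vartheta^{C''}\mu_u .$$

Apply Lemma B.2(a) to a rescaling of $P_s$, using the *original* nodes and $R=10\Lambda_0\rho\ge10\delta$. No hypothesis at $t$ is needed, because $\delta\le R$. We obtain $|P_s|^M\le\vartheta^{C'''}W^M$ on $D(t,10\delta)$.

Take $M>900\Lambda_0^2+3$ and $M\ge2C'''$. Cauchy's estimate then gives $|P_s'(s)|\le\vartheta^{1/2}W/(9\delta)$. The integral of $\vartheta^{1/2}$ along the move is $2\sqrt2\,\delta$. At its end, the node meets either another node or zero, so $|P_{t_*}(t_*)|\le\beta$. By (1),

$$\tfrac23W\le|P_a(t)|\le\beta+\tfrac16W .$$

Thus $\beta\ge1/2$. ∎

**The choice of $B$.** Fix an absolute $M$ large enough for Lemma C.1 and for the applications of Lemma B.2 below. Put $K=Mr$. If there are at most $2K$ distinct eigenvalues, then $E_{2K}(w)=0$ and Theorem 3.1 is vacuous, with $B=\emptyset$. Assume otherwise.

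A *Fekete subset* of a finite real set is a subset of prescribed size that maximizes the product of pairwise distances. It contains both extreme points of the set. Its Lagrange basis polynomials are bounded by one on the whole set, since exchanging a node cannot increase the product.

Let $T_1$ be a Fekete subset of size $K+1$ of $\{0\}\cup\{\lambda_i\}$. Choose one index for each nonzero node, forming $B_1$. Repeat with $\{0\}\cup\{\lambda_i:i\notin B_1\}$ to obtain $T_2$ and $B_2$, disjoint from $B_1$. Set $B=B_1\cup B_2$.

**Lemma C.2.** *There is an absolute constant $C_1\ge1$ such that, for every $f\in\mathcal T$ and $x\in\{0\}\cup\{\lambda_j:j\in J\}$,*

$$|P_{a^\circ}^f(x)|\le C_1\sup_a|\mathbb E_af| .$$

*Proof.* By homogeneity, assume that the supremum is at most one, and write $P=P^f_{a^\circ}$. Lemma C.1 applies to either $B_1$ or $B_2$, with the other set held fixed. The case $x=0$ is immediate.

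Let $x=\lambda_j$. Of $T_1$ and $T_2$, let $T$ be the one farther from $x$. Let $t$ be its nearest node and $\Delta=|x-t|$. If $\Delta=0$, two movable eigenvalues equal $x$, and Lemma A.1 gives $|P(x)|\le1$. Assume $\Delta>0$.

We first prove that, for absolute constants,

$$\rho_t\ge c\Delta,\qquad\mu_t/\pi_t\le C\rho_t/\Delta.\tag{3}$$

For $u\ne t$, put $\alpha_u=(t-x)/(x-u)\in(-1,1]$. The Fekete bound for node $t$ gives $\sum_u\log(1+\alpha_u)\ge0$.

Let $t_+$ be the nearest node on the other side of $x$, and write $|t_+-x|=\nu\Delta$, with $\nu\ge1$. The Fekete bound for $t_+$ gives

$$1\le(1+\nu)\prod_{u\ne t,t_+}(1-\nu\alpha_u),$$

where all factors are positive. Hence $\sum_{u\ne t,t_+}\alpha_u\le1$, and $0\le\sum_u\alpha_u\le2$.

It follows that $\sum_u[\alpha_u-\log(1+\alpha_u)]\le2$. In particular, $1+\alpha_u\ge e^{-3}$ and $\sum_u\alpha_u^2\le8$. Since $(t-x)/(t-u)=\alpha_u/(1+\alpha_u)$, we obtain $\Delta^2\kappa_t\le8e^6$ and $\Delta|f_t|\le2+8e^3$. This is the first bound in (3).

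Next, $|\omega_t(t)|\le e^2|\omega_t(x)|$. The Fekete bound for node $u$ reads $\pi_u|\omega_t(x)|\Delta\le|x-u|$. Therefore $\pi_u/\pi_t\le e^5|t-u|/\Delta$. Substituting into $\mu_t$ and using $\rho_t^2\kappa_t\le1$ proves the second bound.

If $\rho_t\le100\Delta$, then (3), Lemma C.1 and Lemma B.2(a) bound $|P(x)|$ by an absolute constant.

Suppose $\rho_t>100\Delta$. The same results, with Cauchy's estimate, give

$$|P'|\le C(\rho_t/\Delta)^{1/M}/\rho_t\le C/\Delta\quad\text{on }D(t,\rho_t/4).$$

Thus $|P(x)-P(t)|\le C$. If $t=0$, we are done.

Otherwise, the other Fekete set has a node $t'$ with $|t'-t|\le2\Delta<\rho_t/50$. It is nonzero because $\delta_t\ge\rho_t$. Move $t$ to $t'$. This changes $\rho_t$, every $\pi_u$, and every distance from the moving node by bounded factors. The bound $|P_s'(s)|\le C/\Delta$ therefore persists throughout the move. At the end, two movable eigenvalues coincide. Equation (1) gives $|P(t)|\le1+C$. ∎

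## Appendix D. Summing over eigenvalues

The next lemma avoids a loss depending on $d$ or $k$. Its coefficient estimate is V. Markov's classical argument, applied to a finite set.

**Lemma D.1.** *Let $X\subset[0,\infty)$ be finite and contain zero, and let $m\ge1$. Let $\varphi_j$ be finitely many polynomials of degree at most $m$, with $\varphi_j\ge0$ and $\sum_j\varphi_j\le1$ on $X$. For any points $\lambda_j\in X\setminus\{0\}$, there is a polynomial $g$ of degree less than $m$ with $g(0)=1$ and*

$$\sum_j\varphi_j(\lambda_j)g(\lambda_j)^2\le16 .$$

*Proof.* If $|X|\le m$, take $g$ vanishing on $X\setminus\{0\}$.

Otherwise, the monic degree-$m$ polynomial of least supremum norm on $X$ equioscillates at $m+1$ points $x_0<\dots<x_m$. Its roots lie between these points. Its modulus decreases to the left of the first root, so $x_0=0$. Normalize it as

$$\mathcal C(x)=\prod_i(1-x/t_i),\qquad \mathcal C(x_i)=(-1)^i,\qquad|\mathcal C|\le1\text{ on }X,$$

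and set $D=\sum_i1/t_i$.

In the Lagrange polynomial for $x_i$, the coefficient of $x^l$ is zero or has sign $(-1)^{i+l}$. Writing $[x^l]$ for this coefficient, interpolation gives

$$\sum_j\big|[x^l]\varphi_j\big|\le\big|[x^l]\mathcal C\big|\le D^l/l!\,.$$

For $u>0$, let $\mathcal N(u)=\sum_{j:D\lambda_j\le u}\varphi_j(\lambda_j)$. This is the trace of the matrix $(\varphi_j(\lambda_i))$ restricted to these indices, whose absolute row sums are at most one.

Split each $\varphi_j$ into its terms of degree below $n=\lceil eu\rceil+2$ and the remaining terms. The matrix of remaining terms has absolute row sums and absolute trace at most

$$\sum_{l\ge n}u^l/l!\le e^{eu-n}\le e^{-2}.$$

The other matrix has rank at most $n$ and spectral radius at most $1+e^{-2}$. Hence $\mathcal N(u)\le3.1u+3.6$.

Take $g(x)=(1-\mathcal C(x))/(Dx)$, so that $g(0)=1$. On $X$, we have $0\le g\le2/(Dx)$. If $Dx<2$, at most one ratio $x/t_i$ exceeds one, so $\mathcal C(x)\ge1-Dx$ and $g(x)\le1$. Therefore

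$$\sum_j\varphi_j(\lambda_j)g(\lambda_j)^2\le\int_2^\infty8u^{-3}\mathcal N(u)\,du\le16 .\qquad∎$$

## Appendix E. Theoretical properties

**Proof of Theorem 3.1.** It suffices to prove the bound for each fixed random seed.

*Step 1: signed measures.* Let $x\in\{0\}\cup\{\lambda_j:j\in J\}$. Each function $a\mapsto\mathbb E_af$ is continuous on $[0,\lambda_{\max}]^B$. By Lemma C.2 and the Hahn–Banach and Riesz theorems, there is a signed measure $m_x$ on this cube with

$$\|m_x\|\le C_1,\qquad P^f_{a^\circ}(x)=\int\mathbb E_af\,dm_x(a)\quad(f\in\mathcal T).$$

Let $\nu_x$ be the corresponding signed mixture of data laws. Let $\mathfrak m$ be the sum of the finitely many measures $|\nu_x|$ and the law underlying $\widetilde{\mathbb E}$. The data have a finite exponential moment under $\mathfrak m$.

*Step 2: adaptivity.* We claim that every bounded measurable function of the transcript $(b,Y,A\theta_1,\dots,A\theta_k)$ lies in the $L^2(\mathfrak m)$ closure of $\mathcal T_0$.

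By Lusin's theorem, we can replace the query rules by continuous rules, and the function by a bounded continuous one. The replacement changes the run and its value only on a set of arbitrarily small measure. Next, approximate the continuous rules locally uniformly by finite-valued rules. The transcripts converge pointwise, so the function values converge in $L^2(\mathfrak m)$.

For finite-valued rules, split according to the matrix $V=(\theta_1,\dots,\theta_k)$ of queries. The function becomes a finite sum of bounded measurable functions of $(AV,b,Y)$, each with $V$ fixed. Polynomials are dense in $L^2$ for a finite measure with a finite exponential moment. This proves the claim.

Restrictions of degree-$r$ polynomials to a finite set form a closed subspace. Consequently, the degree bound and property 3 of Lemma A.1, written using the $\nu_x$, extend to bounded transcript functions $f_0$ and $f$.

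*Step 3: a residual polynomial.* Put $\varepsilon'=\varepsilon+v(0)$. Fix $R<\infty$ and define

$$S=\{L(\theta_k)\le\varepsilon',\ \|\theta_k\|\le R\},\qquad e_j=y_j-\sqrt{\lambda_j}\,z_j^\top\theta_k .$$

The event $S$ is determined by the transcript. In every problem $a$, it implies $\sum_{j\in J}e_j^2\le2\varepsilon'$.

Apply Step 2 with $f_0=\mathbf 1_S$ and $f=\mathbf 1_S\theta_k$. We obtain polynomials $h$ and $\psi_j$, of degree at most $r$, such that for $j\in J$ with $w_j>0$,

$$\psi_j(x)=w_j^{-1/2}\int y_je_j\mathbf 1_S\,d\nu_x,\qquad\psi_j(\lambda_j)=\sqrt{w_j}\,h(\lambda_j).$$

The first identity holds at the points $x$ of Step 1.

The optimizer does not use $Y$. Replacing $Y$ by $Y+v(0)\chi_2^2$ therefore only adds $v(0)\chi_2^2/2$ to its loss. Since $\Pr[\chi_2^2\le2]>1/2$,

$$h(0)=\widetilde{\mathbb E}\mathbf 1_S\ge\tfrac12\Pr[L(\theta_k)\le\varepsilon,\ \|\theta_k\|\le R].\tag{4}$$

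Moreover, $\int y_j^2\,d|\nu_x|\le C_1w_j$. Cauchy–Schwarz gives, at the same points $x$,

$$\sum_j\psi_j(x)^2\le C_1\int\mathbf 1_S\sum_je_j^2\,d|\nu_x|\le2C_1^2\varepsilon' .$$

*Step 4: completing the schedule.* Let $g_0$ be the product of the Lagrange polynomials for node zero in $T_1$ and $T_2$. It has degree $2K$ and equals one at zero. It vanishes at $\lambda_i$ for $i\in B$, and has modulus at most one at $\lambda_j$ for $j\in J$.

Apply Lemma D.1 on $X=\{0,\lambda_1,\dots,\lambda_d\}$, with

$$\varphi_j=\frac{(g_0\psi_j)^2}{2C_1^2\varepsilon'},\qquad m=4K+2r .$$

The resulting polynomial $g$ satisfies

$$\sum_{i=1}^dw_i\,(hg_0g)(\lambda_i)^2\le32C_1^2\varepsilon' .$$

The product $hg_0g$ has degree at most $(6M+3)r$ and equals $h(0)$ at zero. Hence

$$h(0)^2\,E_{(6M+3)r}(w)\le16C_1^2\varepsilon' .$$

Combine this with (4) and let $R\to\infty$. Since $r\le3(k+\deg v)$ and $|B|=2Mr$, both parts follow for a sufficiently large absolute $C$. ∎

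**Proof of Corollary 3.1.1.** A polynomial attaining $\chi_n$ can be chosen with positive real roots, by equioscillation when $\chi_n>0$. Their reciprocals give the required schedule.

For the converse, put $n=Ck$. By the minimax theorem, there are weights $w_i\ge0$ with $\sum_iw_i=2$ and $E_n(w)=\chi_n$. Apply Theorem 3.1(b) with $c_i=\sqrt{w_i}$. The resulting target has $L(0)\le1$. Success with probability at least $1/2$ therefore forces $\chi_n\le4C^2\varepsilon$. Squaring a polynomial that attains $\chi_n$ gives

$$\chi_{2n}\le\chi_n^2\le16C^4\varepsilon^2\le\varepsilon .$$

Thus $n(\varepsilon)\le2Ck$. ∎
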